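\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The CMA-ES with a Large Population Overcomes\\ Every Quadratic Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The (1+1) evolution strategy is known to pass quadratic saddle points.
The same question has been open for the CMA-ES, which is the evolution
strategy used in practice. We answer it for the complete algorithm, with
both evolution paths and with rank-one, rank-$\mu$ and active updates,
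when the population size in dimension $d$ is at least a constant times
$d^{7/4}$. Up to population sizes of order $d^2$, all other parameters
keep their default values. Beyond that, two of them are capped. On every
quadratic function with a direction of negative curvature, and from every
starting point, the algorithm almost surely escapes at an exponential
rate. The time to reach a given function value grows only logarithmically
with the conditioning of the saddle, whereas it grows polynomially for the
(1+1)-ES. The proof is a drift argument. It rests on an exact formula for
the second moments of a Gaussian after rank-based selection.
\end{abstract}

\section{Introduction}

An evolution strategy (ES) narrows its search distribution when most
directions lead uphill. This is the right reaction at a minimum. At a badly
conditioned saddle point most directions lead uphill as well, and there the
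same reaction could end the search prematurely.

Convergence to regular points was excluded by Akimoto et al.\
\cite{akimoto2010} for a class of algorithms that diverge on linear
functions. For the (1+1)-ES, first-order guarantees on non-convex functions
are found in \cite{glasmachers2020,he2026}. Glasmachers
\cite{glasmachers2021} showed that the (1+1)-ES passes non-degenerate
quadratic saddle points almost surely, without bounding the time. He names
the restriction to that algorithm as the main limitation of his work. He
expects the covariance matrix adaptation ES (CMA-ES) \cite{hansen2016} to do
no worse, but notes that his argument does not readily extend to
non-elitist selection or to other step size rules.

The theory of non-elitist strategies has concentrated on slopes and minima.
Step size growth on linear functions is analyzed in \cite{chotard2012}, and
linear behavior of isotropic strategies on scaling-invariant functions in
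\cite{toure2023}. Gissler proved linear convergence of the CMA-ES on
ellipsoidal functions for suitable parameters \cite{gissler2024}, and
transferred such results to local minima by a coupling with the quadratic
model \cite{gissler2026}. Saddle points are addressed for a specially
designed random search method in \cite{lucchi2021}, and for an idealized
model of natural selection in \cite{otwinowski2020}. We know of no result on
the CMA-ES at a saddle point.

There are three obstacles. Without elitism, function values can increase.
There is no success rate that would tie the step size to the distance from
the saddle. And the covariance matrix might collapse in exactly the
directions needed for the escape. We remove these obstacles for large
populations, and we bound the escape time. The population size is the one
parameter that users of the CMA-ES are expected to raise, and restart
schemes raise it automatically \cite{auger2005}.

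\begin{algorithm}[ht]
\caption{CMA-ES}
\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{input} $m \in \R^d$, $\sigma > 0$, $C \succ 0$, $f : \R^d \to \R$;
       \quad $p_\sigma \leftarrow 0$, $p_c \leftarrow 0$
\FOR{$t = 0, 1, 2, \dots$}
  \STATE sample $z_1, \dots, z_\lambda \sim \Normal(0, I)$ and set $x_i = m + \sigma C^{1/2} z_i$
  \STATE sort so that $f(x_{1:\lambda}) \leq \dots \leq f(x_{\lambda:\lambda})$
  \STATE $u \leftarrow \sum_{i \leq \mu} w_i z_{i:\lambda}$, \quad
         $S \leftarrow \sum_{i \leq \mu} w_i z_{i:\lambda} z_{i:\lambda}^T$, \quad
         $S^- \leftarrow \sum_{i > \mu} |w_i| \, d \, z_{i:\lambda} z_{i:\lambda}^T / \|z_{i:\lambda}\|^2$
  \STATE $m \leftarrow m + \sigma C^{1/2} u$
  \STATE $p_\sigma \leftarrow (1 - c_\sigma) p_\sigma + \sqrt{c_\sigma (2 - c_\sigma) \mu_w} \, u$
  \STATE $h \leftarrow 1$ if $\|p_\sigma\| < \big(1.4 + \frac{2}{d+1}\big) \chi_d \sqrt{1 - (1 - c_\sigma)^{2(t+1)}}$,
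         else $h \leftarrow 0$
  \STATE $p_c \leftarrow (1 - c_c) p_c + h \sqrt{c_c (2 - c_c) \mu_w} \, C^{1/2} u$
  \STATE $C \leftarrow \big(1 - c_1 - c_\mu + \alpha c_\mu + (1 - h) c_1 c_c (2 - c_c)\big) C
         + c_1 p_c p_c^T + c_\mu C^{1/2} (S - S^-) C^{1/2}$
  \STATE $\sigma \leftarrow \sigma \exp\big(\frac{c_\sigma}{d_\sigma} (\|p_\sigma\| / \chi_d - 1)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} is the CMA-ES of \cite{hansen2016}. Here $d \geq 2$,
$\chi_d = \E\|\Normal(0,I)\|$ and $\mu = \lfloor \lambda/2 \rfloor$. The
weights $w_i$ are the numbers $\log\frac{\lambda+1}{2i}$, rescaled so that
the first $\mu$ of them sum to $1$ and the others sum to $-\alpha$. With
$\mu_w = 1 / \sum_{i \leq \mu} w_i^2$, the parameters are
\begin{gather*}
c_\sigma = \frac{\mu_w + 2}{d + \mu_w + 5}, \qquad
d_\sigma = 1 + c_\sigma + 2 \max\left\{0, \sqrt{\tfrac{\mu_w - 1}{d+1}} - 1\right\}, \qquad
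c_c = \frac{4 + \mu_w/d}{d + 4 + 2\mu_w/d}, \\
c_1 = \frac{2}{(d + 1.3)^2 + \mu_w}, \qquad
c_\mu = \min\left\{1 - c_1, \ \frac{2(\mu_w - 2 + 1/\mu_w)}{(d+2)^2 + \mu_w}, \ c_0\right\}, \\
0 \leq \alpha \leq \min\left\{\frac{1 - c_1 - c_\mu}{d \, c_\mu}, \ \frac{c_0}{\sqrt d}\right\}.
\end{gather*}
These are the defaults, apart from the two caps that involve a small
absolute constant $c_0$. We will assume $\lambda \geq K d^{7/4}$ for a large
absolute constant $K$. For $K d^{7/4} \leq \lambda \leq c_0 d^2$ neither cap
is active, since the uncapped values satisfy $c_\mu \leq \lambda/d^2$ and
$1/(d c_\mu) = O(d/\lambda)$. In that range the largest admissible $\alpha$
gives the default algorithm. The choice $\alpha = 0$ turns the active update
off.

\section{Saddle Points}

A critical point is a \emph{strict saddle} if the Hessian there has a
negative eigenvalue. Our main object is the quadratic function
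\begin{equation}
\label{eq:f}
f(x) = l^T x + \tfrac12 x^T H x ,
\end{equation}
where $l \in \R^d$ and the symmetric matrix $H$ has at least one negative
eigenvalue. Nothing else is assumed. In particular, $H$ may be singular. We
measure the conditioning by $\kappa = \|H\| / |\lambda_{\min}(H)|$.

Let $\Sigma = \sigma^2 C$ be the covariance matrix of the offspring. The
algorithm sees the curvature through the eigenvalues $a_1, \dots, a_d$ of
$\Sigma^{1/2} H \Sigma^{1/2}$. We set
$$ N = \sum_{a_j < 0} |a_j| , \qquad P = \sum_{a_j > 0} a_j , \qquad R = N + P . $$
By the law of inertia, $N > 0$. A subscript $t$ refers to the start of
iteration $t$. For $y \in \R$, let $T_y$ be the first iteration in which the
mean or one of the offspring has a function value of at most $y$.

\begin{theorem}
\label{theorem:quadratic}
There are absolute constants $c_0 > 0$ and $K$ such that the following holds
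for all $d \geq 2$, all $\lambda \geq K d^{7/4}$, every function
\eqref{eq:f}, and all initial values $m_0, \sigma_0, C_0$.
\begin{itemize}
\item[(a)] Almost surely,
$$ \inf_t f(m_t) = -\infty \qquad \text{and} \qquad
   \liminf_{t \to \infty} \frac1t \log \|\nabla f(m_t)\| \geq \frac{c_\mu}{K \sqrt d} . $$
\item[(b)] For each $y < f(m_0)$, with probability at least $1 - 1/\lambda$,
$$ T_y \leq K \, \frac{\sqrt d}{c_\mu} \, \log\left( d \cdot \frac{f(m_0) - y + R_0}{N_0} \right) . $$
\end{itemize}
\end{theorem}

By (a), the distance from the mean to the saddle points diverges
exponentially, even if the run starts on one of them. One population size
serves all saddles of a given dimension. For $C_0 = I$ and
$f(m_0) - y = O(\sigma_0^2 \|H\|)$, the logarithm in (b) is
$O(\log(d\kappa))$. With default parameters the bound then amounts to
$O(d^{5/2} \log(d\kappa))$ function evaluations.

The second theorem concerns functions that are not quadratic.

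\begin{theorem}
\label{theorem:smooth}
Let $\lambda \geq K d^{7/4}$, let $f$ be twice continuously differentiable,
and let $x^*$ be a strict saddle of $f$ with Hessian $H$.
\begin{itemize}
\item[(a)] Fix $\hat m \in \R^d$ and start from $m_0 = x^* + r \hat m$,
$\sigma_0 = r$, $C_0 = I$. If $r > 0$ is small enough, then with probability
at least $1 - 2/\lambda$ a mean or an offspring is strictly better than
$x^*$ within $O\big(\frac{\sqrt d}{c_\mu} \log(d \kappa (1 + \|\hat m\|))\big)$
iterations.
\item[(b)] Suppose that the Hessian is Lipschitz continuous near $x^*$. Then,
for all initial values, the event $\cond(C_t) \, \|m_t - x^*\| \to 0$ has
probability zero.
\end{itemize}
\end{theorem}

So the algorithm could converge to $x^*$ only if the condition number of
$C_t$ grew, along a subsequence, as fast as the inverse distance to $x^*$.

\section{Preliminaries}

Until the proof of Theorem~\ref{theorem:smooth}, $f$ has the form
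\eqref{eq:f}. Constants in $O(\cdot)$ are absolute and do not depend on
$c_0$ or $K$. The symbol $o(\cdot)$ refers to $K \to \infty$ with $c_0$
fixed, uniformly in $d$, $\lambda$, $f$ and the state. We first choose $c_0$
small and then $K$ large, so a term $o(x)$ may be replaced by $O(c_0 x)$.
We abbreviate
$$ c = c_\mu , \qquad \gamma = \frac{c}{\sqrt d} , \qquad
   \varepsilon = \sqrt{d / \mu_w} , \qquad \eta = \lambda^{-0.49} , \qquad b = \frac{1}{30} . $$
The drift will be of order $\gamma$, and $\eta$ will bound the sampling errors.

The function $\varphi(q) = 2 \max\{0, \log\frac{1}{2q}\}$ on $(0,1]$
satisfies $\int \varphi = 1$ and $\int \varphi^2 = 4$. Comparing sums with
integrals gives
\begin{equation}
\label{eq:weights}
\lambda \max\{w_i, 0\} = \Big(1 + O\big(\tfrac{\log \lambda}{\lambda}\big)\Big) \, \varphi\big(\tfrac{i}{\lambda+1}\big) ,
\qquad
\mu_w = \Big(1 + O\big(\tfrac{\log^2 \lambda}{\lambda}\big)\Big) \frac{\lambda}{4} ,
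\end{equation}
and $|w_i| = O(\alpha/\lambda)$ for $i > \mu$. Without the cap, $c_\mu$ is of
order $\min\{1, \lambda/d^2\}$. Hence $\lambda \geq K d^{7/4}$ implies
$c \geq \lambda^{-1/7}$ and $\gamma \geq \lambda^{-3/7}$. Moreover,
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\eta + c^2 d \eta^2 + \varepsilon^2 + c_1 = o(\gamma) , \qquad \alpha c \leq c_0 \gamma , \\
\sqrt{c_1 c_c \mu_w} = O(c/c_0) , \qquad (1 - c_c)^2 \leq 1 - c + 2c^2 .
\end{gathered}
\end{equation}
For the first relation, note that
$c^2 d \eta^2 / \gamma \leq \lambda^{6/7 - 0.98}$ and
$\varepsilon^2 / \gamma = O\big(d^{7/2}/\lambda^2 + d^{3/2}/(c_0 \lambda)\big)$.
The third holds because $c_1 \mu_w$ and $c_c$ are
$O(\min\{1, \lambda/d^2\})$. The last follows from $\mu_w/d^2 \geq c/2$,
which gives $c_c \geq \mu_w / (d^2 + 2\mu_w) \geq (c - c^2)/2$.

We describe each iteration in normalized coordinates. Let
$A = \sigma C^{1/2} U$, with $U$ orthogonal and chosen such that
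$Q = A^T H A = \diag(a_1, \dots, a_d)$. We replace $z_i$ by $U^T z_i$ and
transform $u$, $S$ and $S^-$ accordingly. Then $x_i = m + A z_i$, and the
$z_i$ are ranked by
$$ F(z) = f(m + Az) - f(m) = g^T z + \tfrac12 \sum_j a_j z_j^2 , \qquad g = A^T \nabla f(m) . $$
The size of $F$ is $s = (\|g\|^2 + \sum_j a_j^2)^{1/2}$. We will often use
$R \leq \sqrt d \, s$.

A prime marks the successor state. We have $m' = m + Au$ and
$\Sigma' = \rho A B A^T$, where $\rho = (\sigma'/\sigma)^2$ and
\begin{gather*}
B = (1 - c) I + c S + v v^T + E , \qquad v = \sqrt{c_1} \, U^T C^{-1/2} p_c' , \\
E = \big(\alpha c - c_1 + (1-h) c_1 c_c (2 - c_c)\big) I - c S^- .
\end{gather*}
We measure the evolution paths by $\pi = \|p_\sigma\| / \sqrt{\mu_w}$ and
$\nu = c_1 p_c^T C^{-1} p_c$. Then $\nu' = v^T B^{-1} v$, and
\begin{equation}
\label{eq:paths}
\|v\| \leq (1 - c_c) \sqrt\nu + h \sqrt{2 c_1 c_c \mu_w} \, \|u\| , \qquad
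\log \rho = k_\sigma \big(\pi' - \chi_d / \sqrt{\mu_w}\big) .
\end{equation}
Here
$k_\sigma = 2 c_\sigma \sqrt{\mu_w} / (d_\sigma \chi_d) = (1 + o(1)) \sqrt{d+1} / \chi_d$
lies in $[\frac12, 2]$, and $\chi_d / \sqrt{\mu_w} \leq \varepsilon$.

Let $Z$ and $\hat Z$ be the matrices with rows $z_i$ and
$\sqrt d \, z_i / \|z_i\|$, and set
$M = 1 + (\|Z\| + \|\hat Z\|) / \sqrt\lambda$. The rows are independent,
isotropic and subgaussian. Each of the two operator norms is therefore at
most $\sqrt\lambda + O(\sqrt d + x)$ with probability at least
$1 - 2e^{-x^2}$ \cite[Theorems 3.4.6 and 4.6.1]{vershynin2018}. So every
moment of $M$ is bounded, and $\Pr(M > M^*) \leq 4 e^{-\lambda}$ for an
absolute constant $M^*$.

From $S^- \preceq \alpha d I$ and the bound on $\alpha$ we get
$B - vv^T \succeq \frac{1}{2d} I$, and hence $\nu' < 1$. It follows that in
every iteration, whatever the ranking,
\begin{equation}
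\label{eq:always}
\|u\| \leq 3M , \qquad \pi' \leq \frac\pi2 + 3M , \qquad
-2 \leq \log\rho \leq 2\pi' , \qquad \frac{1}{2d} I \preceq B \preceq O(\lambda M^2) I .
\end{equation}

Next we study selection in an infinite population, written in terms of
quantiles as in \cite{ollivier2017}. Fix the state and let
$z \sim \Normal(0,I)$. Let $G$ be the distribution function of $F = F(z)$.
It is continuous, so $G(F)$ is uniformly distributed. Define
$$ W = \varphi(G(F)) , \qquad \bar u = \E[W z] , \qquad \bar S = \E[W z z^T] . $$
The weight $W$ has mean $1$, variance $3$, and moments of all orders.

\begin{lemma}
\label{lemma:selection}
\begin{itemize}
\item[(a)] $\|\bar u\|^2 \leq 3$ and $\sum_j (\bar S_{jj} - 1)^2 \leq 6$.
\item[(b)] $-g_j \bar u_j \geq \max\{0, a_j \bar u_j^2\}$ for all $j$.
\item[(c)] $g^T \bar u + \frac12 \sum_j a_j (\bar S_{jj} - 1) \leq -b s$.
\end{itemize}
\end{lemma}

\begin{proof}
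Part (a) is Bessel's inequality for $W - 1$ and the orthonormal functions
$z_j$ and $(z_j^2 - 1)/\sqrt2$.

For (b), compare $z$ with its reflection in the $j$-th coordinate. The point
with $g_j z_j < 0$ has the smaller value of $F$, and hence at least the same
weight. This gives $g_j \bar u_j \leq 0$. Now let $a_j > 0$ and
$x = g_j/a_j$. Given the other coordinates, $W$ is an even function of
$z_j + x \sim \Normal(x, 1)$. So $\E[W (z_j + x)] = \bar u_j + x$ has the
sign of $x$, and it vanishes if $x = 0$. Thus $|\bar u_j| \leq |g_j|/a_j$,
which proves (b).

The left side of (c) is $\E[(W-1) F]$. Since
$\int_0^q \varphi \geq \min\{2q, 1\}$, we have
$$ \E[(W - 1) F] = -\int_\R \E\big[(W-1) \one_{F \leq x}\big] \, dx
   \leq -\int_\R \min\{G, 1 - G\} \, dx . $$
The last integral is the mean distance of $F$ from its median, which is at
least $\frac12 \E|F - \E F|$. Polynomials of degree two in Gaussian
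variables satisfy $\|\cdot\|_{L^4} \leq 3 \|\cdot\|_{L^2}$
\cite[Theorem 5.10]{janson1997}. By H\"older's inequality they also satisfy
$\|\cdot\|_{L^1} \geq \frac19 \|\cdot\|_{L^2}$. The variance of $F$ is at
least $s^2/2$, and $18\sqrt2 < 30$.
\end{proof}

The next lemma is the key step. On linear functions, convex weights are
known to increase the second moment along the gradient \cite{akimoto2012}.
We show that the second moment cannot decrease in a direction of negative
curvature, regardless of the other directions. That alone would not be
enough, since $N$ can also shrink through correlations with the uphill
directions. The lemma bounds these correlations by the gain in the second
moment.

\begin{lemma}
\label{lemma:negative}
If $a_j < 0$, then $\bar S_{jj} \geq 1$ and
$\sum_{k : a_k \geq 0} \bar S_{jk}^2 = O(\bar S_{jj} - 1)$.
\end{lemma}

\begin{proof}
We add an independent $\Normal(0, \epsilon^2)$ variable to $F$ and redefine
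$G$ and $W$ accordingly. As $\epsilon \to 0$, the new weights keep their
distribution and converge almost surely, hence in $L^2$. So $\bar S$
converges, and it suffices to prove the lemma with the noise added.

Now $F$ has a smooth positive density $p$. Define
$$ p_j(x) = p(x) \, \E[z_j \mid F = x] , \quad
   p_{jk}(x) = p(x) \, \E[z_j z_k \mid F = x] , \quad
   \beta_j(x) = \E[z_j \one_{F \leq x}] . $$
The derivative of $\beta_j$ is $p_j$. H\"older's inequality shows that the
vector $\beta$ satisfies $\|\beta\| \leq 3^{1/4} G^{3/4}$. Gaussian
integration by parts in $z_j$ (Stein's lemma) gives
$$ \beta_j = -(g_j p + a_j p_j) , \qquad
   \E\big[(z_j z_k - \delta_{jk}) \one_{F \leq x}\big] = -(g_j p_k + a_j p_{jk})(x) . $$
Let $x_0$ be the median of $F$, and let $\omega = 2/G$ below $x_0$ and
$\omega = 0$ above. Then $W = \int \one_{F \leq x} \, \omega(x) p(x) \, dx$.
We integrate the second identity against $\omega p$, and we eliminate
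$g_j p$ by means of the first. The result is
\begin{equation}
\label{eq:identity}
\bar S_{jk} - \delta_{jk} = J_{jk} - a_j V_{jk} ,
\end{equation}
where
$$ J_{jk} = \int \omega \beta_j p_k \, dx , \qquad
   V_{jk} = \int \omega p^2 \Cov(z_j, z_k \mid F = x) \, dx . $$
The integral $J_{jk} = \E[\omega(F) \beta_j(F) z_k]$ converges absolutely,
because $\omega \beta_j = O(G^{-1/4})$. So does the integral that represents
the left side of \eqref{eq:identity}. Hence $V_{jk}$ converges absolutely
when $a_j \neq 0$. It is symmetric in $j$ and $k$, and $V_{jj} \geq 0$.

Integration by parts in $x$ yields
$$ J_{jk} + J_{kj} = 4 \beta_j(x_0) \beta_k(x_0) + 2 \int_{-\infty}^{x_0} \frac{\beta_j \beta_k}{G^2} \, p \, dx
   =: \langle \beta_j, \beta_k \rangle . $$
This form is positive semi-definite, and
$\sum_k \langle \beta_k, \beta_k \rangle = O(1)$ by the bound on
$\|\beta\|$. The Cauchy--Schwarz and Bessel inequalities give
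$$ \sum_k \langle \beta_j, \beta_k \rangle^2 = O(\langle \beta_j, \beta_j \rangle) = O(J_{jj}) , \qquad
   \sum_k J_{jk}^2 \leq \E\big[\omega(F)^2 \beta_j(F)^2\big] \leq 4 J_{jj} . $$
Therefore also $\sum_k J_{kj}^2 = O(J_{jj})$.

Now let $a_j < 0$. By \eqref{eq:identity},
$\bar S_{jj} - 1 \geq J_{jj} \geq 0$. For $a_k \geq 0$ we use
\eqref{eq:identity} for both $(j,k)$ and $(k,j)$ and eliminate $V_{jk}$:
$$ \bar S_{jk} = \frac{a_k J_{jk} + |a_j| J_{kj}}{a_k + |a_j|} . $$
This is a convex combination, so
$\bar S_{jk}^2 \leq J_{jk}^2 + J_{kj}^2$. Summing over $k$ completes the
proof.
\end{proof}

We return to the finite population. An iteration is called \emph{good} if,
for all $j$ and $k$,
$$ |u_j - \bar u_j| \leq \eta , \quad |S_{jk} - \bar S_{jk}| \leq \eta , \quad
   |g^T (u - \bar u)| \leq \eta s , \quad \|u\| \geq \varepsilon - \eta , \quad M \leq M^* . $$

\begin{lemma}
\label{lemma:sampling}
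Given the past, an iteration is good with probability at least
$1 - \lambda^{-10}$.
\end{lemma}

\begin{proof}
We write $X \lesssim x$ if, for every $n$, the $L^n$ norm of $X$ is at most
$x$ times a constant that depends only on $n$. By Burkholder's inequality
\cite[Theorem 2.10]{hall1980}, a sum of martingale differences
$X_i \lesssim x_i$ is $\lesssim (\sum_i x_i^2)^{1/2}$.

We first replace the rank-based weights by the independent weights
$W_i = \varphi(G(F(z_i)))$. The numbers $q_i = G(F(z_{i:\lambda}))$ are
uniform order statistics. By R\'enyi's representation, $-\log q_i$ is
distributed as a sum of independent exponential variables with means
$1/i, \dots, 1/\lambda$. So
$\log q_i - \log\frac{i}{\lambda+1} \lesssim i^{-1/2}$. Since $\varphi$ is
Lipschitz continuous in $\log q$, \eqref{eq:weights} gives
$$ \Big( \sum_i \big(\max\{w_i, 0\} - \varphi(q_i)/\lambda\big)^2 \Big)^{1/2}
   \lesssim \frac{\sqrt{\log\lambda}}{\lambda} . $$
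Put $\tilde u = \frac1\lambda \sum_i W_i z_i$ and
$\tilde S = \frac1\lambda \sum_i W_i z_i z_i^T$. Using
$\|Z\| \lesssim \sqrt\lambda$ and the Cauchy--Schwarz inequality, we find
that $\|u - \tilde u\|$ and each $|S_{jk} - \tilde S_{jk}|$ are
$\lesssim \sqrt{\log(\lambda)/\lambda}$. Let $\zeta = \tilde u - \bar u$. By
independence, $\tilde S_{jk} - \bar S_{jk} \lesssim \lambda^{-1/2}$, and
$e^T \zeta \lesssim \lambda^{-1/2}$ for each fixed unit vector $e$.

It remains to bound $\|u\|$ from below. With $\zeta_i = W_i z_i - \bar u$ we
have
$$ \lambda^2 \|\zeta\|^2 = \sum_i \|\zeta_i\|^2 + 2 \sum_i \zeta_i^T (\zeta_1 + \dots + \zeta_{i-1}) . $$
Here $\|\zeta_i\|^2 \lesssim d$ and $\E\|\zeta_i\|^2 = 4d + O(\sqrt d)$. The
terms of the second sum are martingale differences, and they are
$\lesssim \sqrt{\lambda d}$. With \eqref{eq:weights} we obtain
$\|\zeta\|^2 - \varepsilon^2 \lesssim \sqrt d / \lambda$, and so
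$\|\zeta\| - \varepsilon \lesssim \lambda^{-1/2}$. If $e$ is a unit vector
parallel to $\bar u$, then $\|\tilde u\| \geq \|\zeta\| - |e^T \zeta|$.

Thus all $O(d^2)$ deviations in question are
$\lesssim \sqrt{\log(\lambda)/\lambda}$. Markov's inequality with a large
fixed $n$ and a union bound prove the claim.
\end{proof}

In a good iteration, Lemma~\ref{lemma:selection}(b) and
$u_j^2 \leq \frac32 \bar u_j^2 + 3\eta^2$ bound the change of the function
value:
\begin{equation}
\label{eq:mean}
f(m') - f(m) = F(u) \leq g^T \bar u + \eta s - \tfrac34 g^T \bar u + \tfrac32 \eta^2 P
\leq \tfrac14 g^T \bar u + 2 \eta s .
\end{equation}

An infinite run also contains iterations that are not good, and the
evolution paths remember them. To account for this, let $\ell_t = 0$ if
iteration $t$ is good and $\ell_t = M_t$ otherwise, and put
$L_T = \sum_{t < T} \ell_t$. By Lemma~\ref{lemma:sampling} and the
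Cauchy--Schwarz inequality, the conditional expectation of $\ell_t$ is at
most $\lambda^{-4}$. Its second moment is bounded. The law of large numbers
for martingales therefore gives
\begin{equation}
\label{eq:loss}
\E[L_T] \leq \lambda^{-4} T , \qquad \limsup_{T \to \infty} L_T / T \leq \lambda^{-4} \quad \text{almost surely.}
\end{equation}
An iteration is called \emph{regular} if it is good and starts with
$\pi \leq 6M^* + 1$ and $\nu \leq \nu^* := \sqrt{c_0} \, c$.

\begin{lemma}
\label{lemma:regular}
\begin{itemize}
\item[(a)] In a regular iteration, $\|E\| = O(c_0 \gamma)$,
$\|v\|^2 \leq 2\nu^*$, and $-o(\gamma) \leq \log\rho \leq 5$. If in addition
$\|\bar u\| \geq b/4$, then $\log\rho \geq b/10$.
\item[(b)] The sum of $\log\lambda + M_t + \pi_t$ over the irregular
iterations $t < T$ is $O(\lambda \log\lambda) \, L_T$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an iteration \emph{tame} if it is good and $\pi \leq 6M^* + 1$. In a
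tame iteration $\|S^-\| = O(\alpha)$, so $\|E\| = O(c_0 \gamma)$ by
\eqref{eq:parameters}. We have $\|u - \bar u\| \leq \sqrt d \, \eta = o(1)$,
and hence $\|u\| \leq 2$. Since $1 - c_\sigma = O(\varepsilon^2)$, it follows
that $\pi' = \|u\| + O(\varepsilon^2)$. The claims on $\rho$ now follow from
\eqref{eq:parameters}, \eqref{eq:paths} and $\|u\| \geq \varepsilon - \eta$.

If $h = 1$, then $\pi' \leq 3\varepsilon$, and so
$\|u\| = O(\varepsilon) = o(\sqrt c)$. For either value of $h$,
\eqref{eq:parameters} and \eqref{eq:paths} therefore give
$$ \|v\| \leq (1 - c_c) \sqrt\nu + o(c^{3/2}) . $$
This completes the proof of (a).

For (b), we first follow $\nu$ through a tame iteration. Let
$x = v^T (B - vv^T)^{-1} v$, so that $\nu' = x/(1+x)$ by the
Sherman--Morrison formula. We have
$B - vv^T \succeq (1 - c - O(c_0 c)) I$. The last relation in
\eqref{eq:parameters} then gives
$$ \sqrt x \leq (1 + O(c_0 c)) \sqrt\nu + o(c^{3/2}) . $$
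If $\nu \leq \nu^*/4$, this implies $\nu' \leq \nu^*$. Otherwise
$x \leq (1 + O(c_0 c)) \nu$, and
$$ \frac{1}{\nu'} = 1 + \frac1x \geq 1 + \frac1\nu - O(\sqrt{c_0}) \geq \frac1\nu + \frac12 . $$
So tame iterations preserve the bound $\nu \leq \nu^*$, which holds
initially. If it is violated, then $\lceil 2/\nu^* \rceil \leq \lambda$
consecutive tame iterations restore it. The number of irregular iterations
is thus at most $\lambda + 1$ times the number of those that are not tame.

By \eqref{eq:always} and $M_t \leq M^* + \ell_t$, we have
$\pi_t \leq 6M^* + e_t$, where $e_0 = 0$ and $e_{t+1} = e_t/2 + 3\ell_t$.
Note that $\sum_{t<T} e_t \leq 6 L_T$. An iteration that is not tame has
$\ell_t \geq 1$ or $e_t > 1$, so there are at most $7 L_T$ of them before
time $T$. Now (b) follows from $M_t + \pi_t \leq 7M^* + \ell_t + e_t$.
\end{proof}

\section{Drift of the Search Distribution}

Fix a target value $y$. With $\theta = 10^{-6}$ and
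$\vartheta = \theta / \sqrt d$, define
\begin{align*}
\Phi &= \log N - \theta \log(R/N) , \\
Y &= f(m) - y + \vartheta P , \\
\Psi &= \Phi - \log Y .
\end{align*}
The potential $\Phi$ rewards both the size of the search distribution in
the directions of negative curvature and the share $N/R$ of these
directions. If selection moves the mean far, then the step size grows, and
$N$ grows with it. Otherwise the step size hardly shrinks, and selection
acts on the covariance matrix, where it increases $N$ or $N/R$.

Growth of $\Phi$ rules out a collapse. A non-elitist algorithm could still
diverge uphill, and this is ruled out by $\Psi$. We call a state \emph{open}
if
\begin{equation}
\label{eq:open}
f(m) > y , \qquad \vartheta N < Y , \qquad s < \lambda Y .
\end{equation}
In an open state, $\Psi < \log(1/\vartheta)$. We will see that from any
other state the target is at most one iteration away.

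Let $\delta = \theta b / 2$. The drift of the two potentials is as follows.

\begin{lemma}
\label{lemma:Phi}
In a regular iteration, $\Phi' - \Phi \geq \delta\gamma$. In every
iteration, $\Phi' - \Phi \geq -O(\log\lambda + M)$.
\end{lemma}

\begin{lemma}
\label{lemma:Psi}
Suppose that the state and its successor are open. In a regular iteration,
$\Psi' - \Psi \geq \delta\gamma$. In every iteration,
$\Psi' - \Psi \geq -O(\log\lambda + M + \pi)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:Phi}]
Write $N' = \rho N^\circ$, $P' = \rho P^\circ$ and
$R^\circ = N^\circ + P^\circ$, so that
\begin{equation}
\label{eq:DeltaPhi}
\Phi' - \Phi = \log\rho + (1 + \theta) \log(N^\circ/N) - \theta \log(R^\circ/R) .
\end{equation}
The numbers $N^\circ$ and $P^\circ$ are the traces of the negative and the
positive part of $B^{1/2} Q B^{1/2}$. Hence
\begin{equation}
\label{eq:variational}
\begin{aligned}
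N^\circ &= \max_{0 \preceq \hat B \preceq B} \tr(-Q \hat B) \leq \sum_{a_j < 0} |a_j| B_{jj} , \\
P^\circ &= \max_{0 \preceq \hat B \preceq B} \tr(Q \hat B) \leq \sum_{a_j > 0} a_j B_{jj} .
\end{aligned}
\end{equation}
By \eqref{eq:always}, $N^\circ \geq N/(2d)$ and
$R^\circ = O(\lambda M^2) R$. This proves the second claim.

Now let the iteration be regular. Define
$$ X = \sum_{a_j < 0} |a_j| (\bar S_{jj} - 1) , \qquad \xi = \frac{cX}{N} , \qquad
   \Gamma = -\frac{g^T \bar u}{s} . $$
Lemmas \ref{lemma:selection} and \ref{lemma:negative} give
$0 \leq X \leq \sqrt6 \, s$, $0 \leq \xi \leq \sqrt6 \, c$ and
$0 \leq \Gamma \leq \|\bar u\|$.

We begin with a lower bound on $N^\circ$. Let $B_0 = (1-c) I + cS$. Then
$B_0 \succeq \frac12 I$, and so $B \succeq (1 - 2\|E\|) B_0$. Form the Schur
complement of $B_0$ that eliminates the indices $k$ with $a_k \geq 0$, and
pad it with zeros. The resulting matrix $\hat B$ satisfies
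$0 \preceq \hat B \preceq B_0$. For $a_j < 0$,
\begin{align*}
\hat B_{jj} &\geq 1 + c (S_{jj} - 1) - 2c^2 \sum_{k : a_k \geq 0} S_{jk}^2 \\
&\geq 1 + c (\bar S_{jj} - 1) - 4c^2 \sum_{k : a_k \geq 0} \bar S_{jk}^2 - c\eta - 4 c^2 d \eta^2 \\
&\geq 1 + (1 - O(c_0)) \, c \, (\bar S_{jj} - 1) - o(\gamma) ,
\end{align*}
by Lemma~\ref{lemma:negative} and \eqref{eq:parameters}. Inserting
$(1 - 2\|E\|) \hat B$ into \eqref{eq:variational} yields
\begin{equation}
\label{eq:N}
\log(N^\circ / N) \geq (1 - O(c_0)) \, \xi - O(c_0 \gamma) .
\end{equation}

\emph{Case 1: $\Gamma \geq b/4$.} By Lemma~\ref{lemma:regular}(a),
$\log\rho \geq b/10$. All diagonal entries of $B$ are $1 + O(c_0)$, so
$R^\circ \leq (1 + O(c_0)) R$ and $P^\circ \leq 2P$. From
\eqref{eq:DeltaPhi} and \eqref{eq:N} we get
$\Phi' - \Phi \geq b/10 - O(c_0) \geq \delta\gamma$.

\emph{Case 2: $\Gamma < b/4$.} Lemma~\ref{lemma:selection}(c) gives
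$$ \sum_{a_j > 0} a_j (\bar S_{jj} - 1) \leq X + 2\Gamma s - 2bs \leq X - \tfrac32 b s . $$
In the upper bounds of \eqref{eq:variational}, we replace $B_{jj}$ by
$1 + c(\bar S_{jj} - 1)$. The total error is at most
$(\eta + \|E\|) R + s \|v\|^2$. This is $O(\sqrt{c_0} \, c s)$, by
Lemma~\ref{lemma:regular}(a) and because $\gamma R \leq cs$. Therefore
\begin{equation}
\label{eq:P}
P^\circ \leq P + c (X - bs) , \qquad R^\circ \leq R + c (2X - bs) .
\end{equation}
Since $N \leq R \leq \sqrt d \, s$, it follows that
$\log(R^\circ/R) \leq 2\xi - b\gamma$. Together with \eqref{eq:DeltaPhi} and
\eqref{eq:N}, this gives
\begin{equation}
\label{eq:case2}
\Phi' - \Phi \geq \log\rho + (1 - 2\theta - O(c_0)) \, \xi + (\theta b - O(c_0)) \, \gamma .
\end{equation}
As $\log\rho \geq -o(\gamma)$, the right side is at least $\delta\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:Psi}]
We have $Y' = f(m) - y + F(u) + \rho \vartheta P^\circ$. By
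\eqref{eq:always} and \eqref{eq:open}, both $F(u)$ and $\vartheta P^\circ$
are $O(\lambda M^2) Y$, and $\log\rho \leq \pi + 6M$. Hence
$\log(Y'/Y) \leq O(\log\lambda + M + \pi)$, and the second claim follows
from Lemma~\ref{lemma:Phi}.

For a regular iteration we use the notation and the cases of the previous
proof. In Case~1, \eqref{eq:mean} gives $F(u) \leq -bs/20$, while
$\rho \vartheta P^\circ \leq 2 e^5 \theta s \leq bs/20$. So $Y' \leq Y$, and
Lemma~\ref{lemma:Phi} gives the claim.

In Case~2, \eqref{eq:mean} and \eqref{eq:P} give
$$ Y' \leq \max\{\rho, 1\} \cdot \big(Y + 2\eta s + \vartheta c (X - bs)\big) . $$
We have $2\eta \leq \vartheta c b/2$, because $\vartheta c = \theta\gamma$.
We also have $bs/2 \geq bX/5$ and $\vartheta / Y < 1/N$. Hence
$$ \log(Y'/Y) \leq \log\rho + o(\gamma) + (1 - b/5) \, \xi . $$
When we subtract this from \eqref{eq:case2}, the step size change cancels:
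$$ \Psi' - \Psi \geq (b/5 - 2\theta - O(c_0)) \, \xi + (\theta b - O(c_0)) \, \gamma . $$
The right side is at least $\delta\gamma$.
\end{proof}

We sum these bounds over time, using Lemma~\ref{lemma:regular}(b) for the
irregular iterations. For $t_0 \leq T$ we obtain
\begin{equation}
\label{eq:sum}
\Phi_T \geq \Phi_0 + \delta\gamma T - \lambda^2 L_T , \qquad
\Psi_T \geq \Psi_{t_0} + \delta\gamma (T - t_0) - \lambda^2 L_T .
\end{equation}
The second inequality requires that the states at times $t_0, \dots, T$ are
open.

One more observation is needed. Let $e$ be a unit vector determined by the
state. Whatever the ranking, $e^T u$ equals one of $\lambda!$ Gaussian
variables of variance $1/\mu_w$. So for every interval $\mathcal{I}$
determined by the state,
\begin{equation}
\label{eq:anti}
\Pr(e^T u \in \mathcal{I}) \leq \lambda! \, \sqrt{\mu_w} \, |\mathcal{I}| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:quadratic}]
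Consider a good iteration that starts in a state that is not open. There
are three possibilities.
\begin{itemize}
\item[(i)] $f(m) \leq y$. Then the target has been reached.
\item[(ii)] $f(m) > y$ and $\vartheta N \geq Y$. Then
$0 < f(m) - y \leq \vartheta (N - P) \leq -\frac12 \tr Q$. By
Lemma~\ref{lemma:selection}(c),
$$ \sum_{i \leq \mu} w_i F(z_{i:\lambda}) = g^T u + \tfrac12 \tr(QS)
   \leq \tfrac12 \tr Q - bs + \eta (s + R) \leq \tfrac12 \tr Q . $$
So the best offspring has a value of at most $y$.
\item[(iii)] $f(m) > y$, $\vartheta N < Y$ and $s \geq \lambda Y$. Then
$R \leq 2Y/\vartheta = o(s)$, and Lemma~\ref{lemma:selection} gives
$g^T \bar u \leq -bs/2$. By \eqref{eq:mean}, $F(u) \leq -bs/20 \leq -Y$. So
$f(m') \leq y$.
\end{itemize}

We prove (b) first. Let $\tau$ be the first time at which the state is not
open, and let $D = (f(m_0) - y + R_0)/N_0$. Then $\Psi_0 \geq -2 \log D$.
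Set
$$ T = \left\lceil \frac{2}{\delta\gamma} \log\frac{D^2}{\vartheta} \right\rceil . $$
If $\tau > T$, then $\Psi_T < \log(1/\vartheta)$, and \eqref{eq:sum} forces
$\lambda^2 L_T \geq \delta\gamma T/2$. By \eqref{eq:loss} and Markov's
inequality, this has probability at most
$2 / (\delta\gamma\lambda^2) \leq 1/(2\lambda)$. Since $\tau$ is a stopping
time, the probability that it is finite and iteration $\tau$ is not good is
at most $\lambda^{-10}$. Outside these two events $T_y \leq T + 1$, which
proves (b).

For the first claim of (a), fix $y$ and $t_0$. Let $\tau$ now be the first
time from $t_0$ on at which the state is not open. It is almost surely
finite, by \eqref{eq:loss} and \eqref{eq:sum}. In cases (i) and (iii) the
mean reaches the value $y$ with probability at least $1/2$. In case (ii) we
have $\tr Q \leq 0$ and $f(m) - y \leq \vartheta N \leq s$. So $F/s$ lies in
the compact set of polynomials $g^T z + \frac12 \sum_j a_j z_j^2$ of size
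one with $\sum_j a_j \leq 0$. Each of these is unbounded below. Hence there
are finitely many balls such that each of them is below $-1$ on one of the
balls. If all $z_i$ fall into that ball, then so does $u$, and
$f(m') \leq y$.

Thus, given the past at any time $t_0$, the event that $f(m_t) \leq y$ for
some $t$ has a probability bounded below by a positive constant that depends
only on $d$ and $\lambda$. By L\'evy's zero--one law, this event has
probability one. Since $y$ is arbitrary, $\inf_t f(m_t) = -\infty$ almost
surely.

For the second claim, $\log N \geq \Phi$, \eqref{eq:loss} and \eqref{eq:sum}
give
\begin{equation}
\label{eq:growth}
\liminf_{t \to \infty} \frac1t \log N_t \geq \frac{\delta\gamma}{2} \qquad \text{almost surely.}
\end{equation}
Let $H^+$ be the pseudo-inverse of $H$. Then $Q = (HA)^T H^+ (HA)$, so
$N \leq d \, \|H^+\| \, \|HA\|^2$. Also $\nabla f(m') = \nabla f(m) + HAu$.
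We apply \eqref{eq:anti} to the leading right singular vector of $HA$. By
the Borel--Cantelli lemma, almost surely
$\|\nabla f(m_{t+1})\| \geq \|H A_t\| / t^2$ for all large $t$. So the
gradient norm grows at an exponential rate of at least $\delta\gamma/4$.
\end{proof}

For Theorem~\ref{theorem:smooth} we compare the ranking by $f$ with the
ranking by a quadratic model. Gissler \cite{gissler2026} uses a coupling
with the quadratic model at local minima.

\begin{proof}[Proof of Theorem~\ref{theorem:smooth}]
(a) Up to the map $x \mapsto x^* + rx$, the run is a run on
$f_r(x) = (f(x^* + rx) - f(x^*))/r^2$ that starts from $(\hat m, 1, I)$. As
$r \to 0$, $f_r$ converges pointwise to $\frac12 x^T H x$. Run the algorithm
on this quadratic function with the same samples. Almost surely there are
no ties, so over any fixed number of iterations the two runs coincide for
all small $r$. Theorem~\ref{theorem:quadratic}(b) with
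$y = -\|H\| (1 + \|\hat m\|^2)$ and Fatou's lemma give the claim.

(b) Let $\mathcal{E}$ be the event in question. We have
$\cond(C') \geq \cond(C) / \cond(B)$. By \eqref{eq:always} and
\eqref{eq:anti}, there is an $\epsilon_0 > 0$ that depends only on $d$ and
$\lambda$ such that, given the past, with probability at least $1/2$,
$$ \cond(C_{t+1}) \, \|m_{t+1} - x^*\| \geq \epsilon_0 \cond(C_t) \, \|\Sigma_t\|^{1/2} . $$
By the conditional Borel--Cantelli lemma, the right side tends to zero
almost surely on $\mathcal{E}$. So with
$r_t = \|m_t - x^*\| + \|\Sigma_t\|^{1/2}$ we have $r_t \cond(C_t) \to 0$
almost surely on $\mathcal{E}$.

Define $Q$, $N$, $R$ and $\Phi$ in terms of the fixed matrix $H$. Let
$F(z) = g^T z + \frac12 z^T Q z$ with the true gradient,
$g = A^T \nabla f(m)$. Let $\Lambda$ be the Lipschitz constant of the
Hessian. Taylor's theorem and $s \geq \|H\| \, \lambda_{\min}(\Sigma)$ give
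$$ \frac{|f(m + Az) - f(m) - F(z)|}{s} \leq \frac{\Lambda}{\|H\|} \, r \cond(C) \, (1 + \|z\|)^3 $$
whenever $r (1 + \|z\|)$ is small enough. A polynomial of degree two in
Gaussian variables with $L^2$ norm one lies in $[-x, x]$ with probability
$O(\sqrt x)$ \cite{carbery2001}. We apply this to the differences
$F(z_i) - F(z_k)$, whose $L^2$ norm is at least $s$. It follows that, almost
surely on $\mathcal{E}$, the conditional probability that $f$ and $F$ rank
the offspring differently tends to zero.

Now call an iteration good only if the two rankings agree and it is good for
$F$. Then the almost sure bound in \eqref{eq:loss} holds on $\mathcal{E}$.
The proofs of Lemmas \ref{lemma:regular} and \ref{lemma:Phi} do not use how
$g$ changes from one iteration to the next, so they remain valid. Hence
\eqref{eq:growth} holds on $\mathcal{E}$. But
$N_t \leq d \, \|H\| \, r_t^2 \to 0$ almost surely on $\mathcal{E}$.
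Therefore $\Pr(\mathcal{E}) = 0$.
\end{proof}

\section{Discussion and Conclusion}

For large populations, Theorem~\ref{theorem:quadratic} confirms the
expectation of \cite{glasmachers2021} that the CMA-ES overcomes quadratic
saddle points. The mechanism differs from the sideways drift of the mean
described there. The potential $\Phi$ does not involve the mean at all. It
grows because selection protects the variance in the directions of negative
curvature, even while their effect on the ranking is negligible.

The logarithmic dependence on $\kappa$ is an exponential gain over the
(1+1)-ES. To see this, run the (1+1)-ES of \cite{glasmachers2021}, with a
fixed adaptation factor, on $x_2^2 - x_1^2/\kappa$ from $m_0 = 0$ and
$\sigma_0 = 1$. Its mean cannot reach the value $-1$ before the first time
$\tau$ at which $|(m_t)_1| \geq \sqrt\kappa$. A successful offspring must
satisfy $|x_2| \leq |x_1| / \sqrt\kappa$, which for $t < \tau$ has
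probability at most $1/\sigma_t + 1/\sqrt\kappa$. So for large $\kappa$, the
expected step size contracts by a constant factor whenever $\sigma_t$
exceeds a constant. Hence $\E[\sigma_t \one_{t < \tau}]$ is bounded
uniformly in $t$ and $\kappa$. Summing the step lengths shows that
$\Pr(\tau \leq t)$ is at most a constant times $t / \sqrt\kappa$. The
(1+1)-ES therefore needs at least order $\sqrt\kappa$ evaluations, where the
CMA-ES of Theorem~\ref{theorem:quadratic}, with a fixed population size,
needs order $\log\kappa$.

Our results have two main limitations. The first concerns the parameters.
We do not cover the default population size $4 + \lfloor 3 \log d \rfloor$.
We have also made no attempt to obtain realistic values of $K$ and $c_0$, so
the range in which no cap is active is non-empty only in very high
dimension. The cap on $c_\mu$ is used mainly in the Schur complement bound
\eqref{eq:N} and in the control of the rank-one update. We do not know
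whether it is necessary.

The second concerns non-quadratic functions.
Theorem~\ref{theorem:smooth}(b) does not exclude convergence to a strict
saddle with a degenerating covariance matrix. If the search distribution
becomes very long in a direction $x$ with $x^T H x = 0$, then terms of higher
order can decide the ranking arbitrarily close to the saddle. An isotropic
strategy never enters this regime. Whether it can trap the CMA-ES remains
open.

\end{document}
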